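\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\win}{\operatorname{win}}
\DeclareMathOperator*{\E}{\mathbb E}

\title{How Many Samples Does It Take to Calibrate the Masses?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\'ebert-Johnson, Kim, Reingold and Rothblum call a predictor $\alpha$-multicalibrated on a collection $\C$ if, in each set of $\C$, every predicted value is correct on average to within $\alpha$ once an $\alpha$-fraction of the set is discarded. For sets of density at least $\gamma$, they learn such a predictor from $O(\log|\C|/\alpha^{11/2}\gamma^{3/2})$ samples. Recent work determines the sample complexity of a weaker, averaged notion. We treat the original one.

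For $|\C|\ge1/\alpha$ and failure probability $\xi$, we show that the worst-case sample complexity is
\[
\Theta\left(\frac{1/\alpha+\log(|\C|/\xi)}{\alpha^3\gamma}\right),
\]
with no hidden logarithms. The algorithm is efficient and its predictor is deterministic. For $2\le|\C|\le1/\alpha$, large populations and constant $\xi$, the answer is $|\C|/\alpha^3\gamma$ up to a factor of $\log^2(1/\alpha)$. Thus the cost grows linearly in the number of sets at first, then levels off, and finally grows logarithmically.
\end{abstract}

\section{Introduction}

Suppose a clinic tells some of its patients that they have a $30\%$ risk of a complication. A patient may reasonably ask whether this figure is right for people like her: among the diabetic patients who were given it, do about $30\%$ develop the complication? Multicalibration, introduced by H\'ebert-Johnson, Kim, Reingold and Rothblum \cite{HKRR}, promises a positive answer for each subpopulation in a given collection and for nearly all of its members.

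The clinic must keep this promise using past records. Records of small subpopulations are scarce, and they become scarcer when divided according to the prediction. This paper asks how many records are needed.

\subsection{Overview of our contributions}

We give a learning algorithm for multicalibration as defined in \cite{HKRR}, together with a lower bound. Except when the collection is very small, the two agree up to an absolute constant in all four parameters: accuracy, density, number of sets and confidence. For very small collections, a second algorithm matches the lower bound up to logarithms. We also obtain the optimal rate for the binned variant of the definition.

\subsection{Average error and conditional error}

Much recent work measures miscalibration by the expected calibration error (ECE). This is the sum, over predicted values, of the bias of a set at that value, weighted by probability mass. The definition in \cite{HKRR} asks for more. Its errors are relative to the size of the set, and it limits how many people receive a miscalibrated prediction. Even when the ECE within a set is $\alpha$, half of its members may receive predictions that are off by $2\alpha$.

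Our results show that the difference has a polynomial cost. With $\poly(1/\alpha)$ sets of constant density, ECE $\alpha$ takes $\widetilde\Theta(\alpha^{-3})$ samples \cite{CLNR,NR}, while $\alpha$-multicalibration takes $\Theta(\alpha^{-4})$.

\subsection{Our Results}

Let $\X$ be a population of $N$ individuals, and let $\C$ be a collection of subsets, each of density at least $\gamma$. Section~\ref{sec:prelim} has the formal definitions. Our first result improves the bound $O(\log|\C|/\alpha^{11/2}\gamma^{3/2})$ of \cite[Theorem~2]{HKRR}.

\begin{result}\label{res:upper}
Let $\alpha,\gamma\in(0,1]$ and $\xi\in(0,1/2]$. There is an algorithm that uses
\[
n=O\left(\frac{1/\alpha+\log(|\C|/\xi)}{\alpha^3\gamma}\right)
\]
labeled samples and, with probability at least $1-\xi$, outputs a deterministic predictor that is $\alpha$-multicalibrated on $\C$. If membership in a set can be tested in time $t$, training takes time $|\C|\cdot t\cdot\poly(n)$ and a prediction takes time $t\cdot\poly(n)$.
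\end{result}

The theorem holds for every $N$. It also holds for an arbitrary unknown distribution on $\X$, given $O(n\log(n/\xi))$ unlabeled samples. In particular, the elements of $\X$ may be feature vectors shared by many people.

\begin{result}\label{res:lower}
Let $\alpha\le10^{-3}$, $\gamma\le1/4$, $\xi\le1/10$ and $k\ge2$. For every sufficiently large $N$ there is a collection of at most $k$ sets, each of size at least $\gamma N$, on which learning an $\alpha$-multicalibrated predictor with probability $1-\xi$ requires
\[
\Omega\left(\frac{\min\{k,1/\alpha\}+\log(k/\xi)}{\alpha^3\gamma}\right)
\]
labeled samples.
\end{result}

For $k\ge1/\alpha$ this matches Theorem~\ref{res:upper}. For smaller $k$, the linear dependence on $k$ turns out to be the right one.

\begin{result}\label{res:few}
If $N\ge N_0=\poly(|\C|,1/\alpha,1/\gamma,\log(1/\xi))$, then a deterministic $\alpha$-multicalibrated predictor can be learned with probability at least $1-\xi$ from
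\[
O\left(\frac{|\C|\,\log(2/\alpha)\,\log(|\C|/\alpha\xi)}{\alpha^3\gamma}\right)
\]
labeled samples.
\end{result}

For constant $\xi$ and $k<1/\alpha$, Theorems~\ref{res:lower} and~\ref{res:few} differ by a factor of $O(\log^2(1/\alpha))$. We do not close that gap.

Finally, \cite{HKRR} prove their theorem through a binned notion, $(\alpha,\lambda)$-multicalibration, for which they use $O(\log(|\C|/\alpha\lambda\gamma\xi)/\alpha^4\lambda^{3/2}\gamma^{3/2})$ samples.

\begin{result}\label{res:bins}
An $(\alpha,\lambda)$-multicalibrated predictor can be learned with probability at least $1-\xi$ from $O(\log(|\C|/\lambda\xi)/\alpha^3\lambda\gamma)$ labeled samples. Under the hypotheses of Theorem~\ref{res:lower}, if $\alpha\le\lambda\le1/10$ and $k\ge\lambda^{-2}$, then some collection of at most $k$ sets requires $\Omega(\log k/\alpha^3\lambda\gamma)$ samples.
\end{result}

At $\lambda=\alpha$, the binned notion costs the product of $1/\alpha$ and $\log|\C|$ where Theorem~\ref{res:upper} pays their sum. So the optimal bound cannot be reached by way of the binned notion.

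\subsection{Related work}

\paragraph{Optimal rates for ECE}
The closest works are by Collina, Lu, Noarov and Roth \cite{CLNR} and by Noarov and Roth \cite{NR}. The first proves that ECE $\eps$ takes $\widetilde\Theta(\eps^{-3})$ samples for polynomially many sets. Since $\alpha$-multicalibration implies ECE at most $2\alpha$, this gives a lower bound with exponent $3$, which we raise to $4$. The second gives deterministic predictors with ECE $\eps$ from $\widetilde O((1/\eps+\log|\C|)/\eps^2)$ samples. More generally, it passes any finite family $\mathcal A$ of bounded residual tests from $\widetilde O(\log|\mathcal A|/\eps^2)$ samples. To obtain $\alpha$-multicalibration from this, one tests all sign patterns on bins of width $\alpha$, with $\eps\approx\alpha^2\gamma$. The resulting bound is
\[
\widetilde O\big((1/\alpha+\log|\C|)/\alpha^4\gamma^2\big).
\]
Theorem~\ref{res:upper} saves a factor of $1/\alpha\gamma$ as well as the logarithms. Okoroafor \cite{Oko} attains the cubic ECE rate with an ERM oracle. We do not address oracle efficiency: like the main algorithm of \cite{HKRR}, ours enumerates $\C$.

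\paragraph{Error that scales with mass}
Bias bounds that shrink with the mass of a group, or with the frequency of an event, appear in \cite{HJZ,NRRX}. Applied to each predicted value separately, a square-root bound like that of \cite{NRRX} corresponds to roughly $\log|\C|/\alpha^4\gamma$ samples and a randomized predictor. Theorem~\ref{res:upper} differs in that its predictor is deterministic and its dependence on $1/\alpha$ and $\log|\C|$ is additive.

\paragraph{Ideas we build on}
Exponential weights, with randomization between two adjacent forecasts, is the method of \cite{GJNPR} and goes back to \cite{Fos}. Three devices come from \cite{NR}: hints about the means of frequent points, one random seed for each interval of rare points, and the product form of the weights on sign patterns. Sampling a few tests for each interval also appears in \cite{LNR}. Hiding signs in an increasing sequence of means is the basis of the lower bounds in \cite{CLNR,LNR}.

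\subsection{Our Techniques}

\paragraph{Learning a multicalibrated predictor}
We run an online forecaster over the population, one block of individuals at a time. A block's predictions are fixed before its training labels are read, so there is no separate rounding step. Each test grants a tolerance of order $\alpha$ to every individual it examines, and this tolerance pays for the sampling variance. Frequent individuals need a hint, and making all hints reliable would cost a logarithm. We let hints fail, and follow a hint only with a probability that reflects how costly its failure would be.

\paragraph{Lower bounds}
We attach a set $U$ of density about $\alpha\gamma$ to a set of density $\gamma$ whose outcomes are all $0$, and separately to one whose outcomes are all $1$. Calibration on the two unions then controls the predictions on most of $U$, although $U$ is rarely sampled. The main difficulty is that the definition allows \emph{any} $\alpha$-fraction to be discarded. A learner could mix a few very different individuals into a category, so that selective discarding later cancels a bias it never detected. We rule this out using a grid with about $1/\alpha$ rows and columns.

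\paragraph{Few sets}
With far fewer than $1/\alpha$ sets, that mixing strategy succeeds, and it proves Theorem~\ref{res:few}. This theorem therefore relies on the freedom to discard part of a category. Theorem~\ref{res:upper} discards only whole categories.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:learn} gives the main algorithm, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:few} the algorithm for few sets.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Predictors}
Identify $\X$ with $\{1,\dots,N\}$ and let $\D$ be a distribution on it. As in \cite{HKRR}, $\D$ is uniform, except that Section~\ref{sec:learn} allows any $\D$. Individual $i$ has an unknown outcome probability $p_i$. A predictor is a function $x:\X\to[0,1]$. For $A\subseteq\X$, write
\[
\bias(A,v)=\sum_{i\in A}\D(i)(p_i-v).
\]
We call $A$ \emph{accurate at $v$} if $|\bias(A,v)|\le\alpha\D(A)$. The \emph{categories} of a set $S$ are the sets $S\cap\{x=v\}$.

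\subsection{Learning model}

A labeled sample is a pair $(i,o)$ with $i\sim\D$ and $o\sim\mathrm{Bernoulli}(p_i)$, and samples are independent. The learner knows $\C$, may use randomness, and must succeed for every $p$. Following \cite{HKRR}, we count only labeled samples. Every $S\in\C$ has $\D(S)\ge\gamma$. In running times, a real operation (including $\exp$), a comparison of individuals and a random draw each cost one step.

\subsection{Multicalibration}

\begin{definition}[\cite{HKRR}]
A predictor $x$ is \emph{$\alpha$-multicalibrated} on $\C$ if every $S\in\C$ has a subset $S'$ with $\D(S\setminus S')\le\alpha\D(S)$ such that $S'\cap\{x=v\}$ is accurate at $v$ for all $v$.
\end{definition}

We say that the members of $S'$ are \emph{retained} and the other members of $S$ are \emph{discarded}.

\begin{definition}[\cite{HKRR}]
Divide $[0,1]$ into $1/\lambda$ bins of width $\lambda$. A predictor $x$ is \emph{$(\alpha,\lambda)$-multicalibrated} on $\C$ if, for every $S\in\C$ and bin $I$, the set $A=S\cap\{x\in I\}$ satisfies $\D(A)<\alpha\lambda\D(S)$ or $|\sum_{i\in A}\D(i)(p_i-x_i)|\le\alpha\D(A)$.
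\end{definition}

\section{Learning $\alpha$-multicalibrated predictors}\label{sec:learn}

Fix $\eps\in(0,1]$ and a sample size $n$, and put
\[
m=\lceil(10^5+2)/\eps\rceil,\quad \Delta=1/m,\quad V=\{0,\Delta,\dots,1\},\quad \eta=\Delta/4,\quad s=10^5\Delta.
\]
Then $s+2\Delta\le\eps$. We have not optimized constants. Let $\Theta\subseteq\{-1,0,1\}^V$ be a family of \emph{patterns}. A \emph{test} is a pair $(S,\theta)\in\C\times\Theta$. The score of prediction $v$ against $y$, with tolerance $\delta$, is
\[
g^\delta_\theta(v,y)=\theta(v)(y-v)-\delta|\theta(v)|.
\]
We will make the total score of every test small. We begin with a single prediction.

\subsection{Predicting for one individual}

Fix $K\ge1$ and weights $w_v^+,w_v^-\ge0$ for $v\in V$. Let $a=\eta K$ and
\[
F_v(p)=w_v^+\big(e^{a(p-v-s)}-1\big)+w_v^-\big(e^{a(v-p-s)}-1\big).
\]
This will bound the growth of a potential when we predict $v$ for an individual with mean $p$ who is sampled about $K$ times. We want a random $v$ with $\E F_v(p)\le0$.

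Write $W_v=w_v^++w_v^-$ and $d_v=w_v^+-w_v^-$. If some $W_v=0$, we predict that $v$. So assume that all $W_v$ are positive. Call $K$ \emph{moderate} if $8\eta\sqrt K\le1$, and define
\[
(b,r)=\begin{cases}(\sqrt K/8,\ 32/\sqrt K)&\text{if $K$ is moderate,}\\ (a,\ s)&\text{otherwise,}\end{cases}
\qquad \psi(z)=e^{b(|z|-r)}-1.
\]
The first lemma gives, for each guess $u$, a prediction that is safe whenever $|p-u|\le r$.

\begin{lemma}\label{lem:local}
For each $u\in V$ one can compute, in time $O(m)$, a distribution $\pi_u$ on $V$ and a number $\Gamma_u>0$ such that $\E_{v\sim\pi_u}F_v(p)\le\Gamma_u\psi(p-u)$ for all $p\in[0,1]$.
\end{lemma}

\begin{proof}
If $K$ is not moderate, take the point mass at $u$ and $\Gamma_u=W_u$.

Otherwise $a\le b$, $br=4$ and $a/b^2=16\Delta$. Since $(e^y-1-y)/y^2$ is increasing, $e^{az}\le1+az+(a/b)^2e^{b|z|}$ for all real $z$. Together with $e^{as}\ge1+as$, this gives
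\[
\frac{e^{as}}aF_v(p)\le d_v(p-v)+W_v\big(16\Delta e^{b|p-v|}-s\big).
\]
Abbreviate $\psi=\psi(p-u)$. If $|v-u|\le r$, then $e^{b|p-v|}\le e^8(\psi+1)$. Because $16e^8\Delta\le s/2$, for such $v$ we get
\[
\frac{e^{as}}aF_v(p)\le d_v(p-v)-\Delta W_v+\frac s2W_v\psi.
\]
It therefore suffices to find a distribution on $V\cap[u-r,u+r]$ and a number $c\ge0$, both independent of $p$, with
\[
\E[d_v(p-v)-\Delta W_v]\le c\,\psi.
\]
We then take $\Gamma_u=ae^{-as}(c+\frac s2\E W_v)$. Let $v_-$ and $v_+$ be the least and greatest points of $V\cap[u-r,u+r]$.

If $d_{v_+}\ge0$, predict $v_+$. When $v_+=1$, we can take $c=0$. Otherwise $v_+\ge u+r-\Delta$, so the left side is at most $d_{v_+}(p-u-r)\le(d_{v_+}/b)\psi$. The case $d_{v_-}\le0$ is symmetric.

In the remaining case $d_{v_-}>0>d_{v_+}$, so two adjacent points in the range satisfy $d_{v'}>0\ge d_{v'+\Delta}$. Mix them so that $\E d_v=0$. Then $\E[d_v(p-v)]=\E[d_v(v'-v)]\le\Delta\E W_v$, and $c=0$ works.
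\end{proof}

The numbers $\Gamma_u$ may differ enormously, so even a rare bad guess can dominate the expectation. The next lemma corrects for this.

\begin{lemma}\label{lem:step}
(i) If $K=1$, then $\E_{v\sim\pi_0}F_v(p)\le0$ for all $p\in[0,1]$.

(ii) For every $K\ge1$ there is a randomized rule with the following property. For all $p\in[0,1]$ and $\kappa\ge K/4$, when given a $\mathrm{Poisson}(\kappa)$ number of independent $\mathrm{Bernoulli}(p)$ draws, it outputs $v\in V$ with $\E F_v(p)\le0$.
\end{lemma}

\begin{proof}
For (i), $K$ is moderate and $r=32$, so $\psi\le0$ on $[-1,1]$.

For (ii), let $h$ be the mean of the draws rounded to the nearest point of $V$, with $h=0$ if there are no draws. For $z\in[0,1]$ define
\[
\Gamma^*(z)=\min_{u\in V}\Gamma_ue^{b|u-z|}.
\]
With probability $\Gamma^*(h)/\Gamma_h\le1$, draw $v$ from $\pi_h$. Otherwise draw it from $\pi_u$, where $u$ attains the minimum in $\Gamma^*(h)$.

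Let $Y=b|h-p|$. The triangle inequality gives $\Gamma_ue^{b|p-u|}\le\Gamma^*(h)e^Y$ and $e^{-Y}\le\Gamma^*(h)/\Gamma^*(p)\le e^Y$. By Lemma~\ref{lem:local},
\begin{align*}
\E[F_v(p)\mid h]&\le\Gamma^*(h)\big(e^{Y-br}-1\big)+\Gamma_ue^{b|p-u|-br}\\
&\le\Gamma^*(h)\big(2e^{Y-br}-1\big)\\
&\le\Gamma^*(p)\big(2e^{2Y-br}-e^{-Y}\big).
\end{align*}
Put $\Lambda=\E e^{2Y}$. Jensen's inequality gives $\E e^{-Y}\ge\Lambda^{-1/2}$, so it suffices to show $2\Lambda^{3/2}\le e^{br}$.

Given that there are $j\ge K/8$ draws, Hoeffding's lemma bounds the mean of $e^{2Y}$ by $2e^{b\Delta+b^2/2j}\le2e^{b\Delta+4b^2/K}$. There are fewer than $K/8$ draws with probability at most $e^{-\kappa/8}\le e^{-K/32}$. That event contributes at most $e^{2b-K/32}\le e^{32b^2/K}$. Hence $\Lambda\le3e^{b\Delta+32b^2/K}$, and it remains to check that
\[
3+\tfrac32b\Delta+48b^2/K\le br.
\]
If $K$ is moderate, then $b\Delta\le1/16$ and $b^2/K=1/64$, so the left side is less than $4=br$. Otherwise $b\Delta>1/16$ and $b^2/K=b\Delta/4$, so the left side is at most $62b\Delta\le bs=br$.
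\end{proof}

\subsection{Dividing the population into blocks}

We need a partition of $\X$ into intervals, called \emph{blocks}, with known numbers $K_B\ge n\D(B)$. Each block must be of one of two kinds:
\begin{itemize}
\item \emph{light}: $K_B=1$;
\item \emph{heavy}: $K_B>1$, the block is a single individual, and $n\D(B)\ge K_B/4$.
\end{itemize}
For uniform $\D$, use intervals of length $\max\{1,\lfloor N/n\rfloor\}$, the last possibly shorter, with $K_B=\max\{1,n/N\}$.

For unknown $\D$ we use the relative approximation theorem \cite{LLS,HS}. For a set family of constant VC dimension and $\nu\in(0,1)$, it states that the empirical distribution $\widehat\D$ of $O(\log(1/\nu\xi)/\nu)$ draws satisfies $|\widehat\D(A)-\D(A)|\le\frac14\max\{\D(A),\nu\}$ for all sets $A$ in the family, with probability at least $1-\xi/4$. Apply it to intervals with $\nu=1/n$, using unlabeled draws. The blocks are the sampled points and the gaps they leave, and $K_B=\max\{1,2n\widehat\D(B)\}$.

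If $n\D(B)>1$, then $\widehat\D(B)\ge\frac34\D(B)$, so $K_B\ge n\D(B)$ in all cases. If $K_B>1$, then $B$ is a sampled point with $\widehat\D(B)>1/2n$. This forces $\D(B)\ge\widehat\D(B)/2$, so $n\D(B)\ge K_B/4$. In both constructions, the number of blocks is $J=O(n\log(n/\xi))$.

\subsection{$\alpha$-Multicalibrated predictors}

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm 1} -- One pass over the population

\medskip
Draw independent \emph{training} and \emph{hint} samples, each of size $\mathrm{Poisson}(n)$. Give every test the weight $w_{S,\theta}=1$. For each block $B$ in turn:
\begin{enumerate}
\item For $i\in B$, let $w_v^\pm(i)$ be the total weight of the tests with $i\in S$ and $\theta(v)=\pm1$. Let $F^i_v$ be the function $F_v$ for these weights and $K=K_B$.
\item If $B$ is light, draw one uniform $\omega_B\in(0,1)$. For each $i\in B$, let $x_i$ be the $\omega_B$-quantile of the distribution that Lemma~\ref{lem:step}(i) gives for $F^i$.
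\item If $B=\{i\}$ is heavy, choose $x_i$ by Lemma~\ref{lem:step}(ii), using the hint labels of $i$.
\item Multiply each $w_{S,\theta}$ by $e^{\eta Z_{S,\theta}(B)}$, where $Z_{S,\theta}(B)$ is the sum of $g_\theta^{s+\Delta}(x_i,o)$ over the training samples $(i,o)$ with $i\in B\cap S$.
\end{enumerate}
Output $x$.
}}
\end{center}

\begin{theorem}\label{thm:tests}
Using at most $4n$ labeled samples, one can learn $x:\X\to V$ such that, with probability at least $1-\xi$, every test satisfies
\begin{equation}\label{eq:tests}
\sum_{i\in S}\D(i)\Big(\theta(x_i)(p_i-x_i)-\eps|\theta(x_i)|\Big)\le O\left(\frac{\log(|\C||\Theta|/\xi)}{\eps n}\right).
\end{equation}
\end{theorem}

\begin{proof}
The left side is at most $1$, so we may assume $n\ge3\ln(8/\xi)$. Then the two Poisson samples have total size at most $4n$, except with probability $\xi/4$. The blocks are valid except with probability $\xi/4$. Fix valid blocks, and analyze Algorithm~1 with no cap on the samples.

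For a test $\tau=(S,\theta)$, let $G^\delta_\tau(B)=n\sum_{i\in B\cap S}\D(i)g^\delta_\theta(x_i,p_i)$. Condition on everything before Step~4 for block $B$. The training samples in $B$ are independent of this history, and each $i\in B$ occurs an independent $\mathrm{Poisson}(n\D(i))$ number of times. Therefore
\[
\ln\E e^{\pm\eta Z_\tau(B)}=n\sum_{i\in B\cap S}\D(i)\,\E_{o}\Big[e^{\pm\eta g_\theta^{s+\Delta}(x_i,o)}-1\Big].
\]
We have $|g_\theta^{s+\Delta}(v,o)|\le2|\theta(v)|$, $4\eta^2=\eta\Delta$, and $e^y-1\le y+y^2$ for $|y|\le1$. It follows that
\begin{equation}\label{eq:mgf}
\E e^{\eta Z_\tau(B)}\le e^{\eta G^s_\tau(B)},\qquad
\E e^{-\eta Z_\tau(B)}\le e^{-\eta G^{s+2\Delta}_\tau(B)}.
\end{equation}

The numbers $\mu_i=n\D(i)/K_B$ sum to at most $1$ over $B$. By convexity of $e^y-1$, with $a=\eta K_B$,
\[
\sum_\tau w_\tau\big(e^{\eta G^s_\tau(B)}-1\big)
\le\sum_{(S,\theta)}w_{S,\theta}\sum_{i\in B\cap S}\mu_i\big(e^{ag^s_\theta(x_i,p_i)}-1\big)
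=\sum_{i\in B}\mu_iF^i_{x_i}(p_i).
\]
Given the earlier blocks, each term on the right has nonpositive expectation by Lemma~\ref{lem:step}. This uses only the marginal distribution of each $x_i$, so sharing $\omega_B$ does no harm. By the first inequality in \eqref{eq:mgf}, the total weight $\Phi=\sum_\tau w_\tau$ is a supermartingale.

Let $Z_\tau$ and $G_\tau$ be the sums of $Z_\tau(B)$ and $G^{s+2\Delta}_\tau(B)$ over all blocks. The supermartingale property and the second inequality in \eqref{eq:mgf}, applied block by block, give
\[
\E\sum_\tau e^{\eta Z_\tau}\le|\C||\Theta|,\qquad
\E\sum_\tau e^{\eta(G_\tau-Z_\tau)}\le|\C||\Theta|.
\]
By Markov's inequality, both sums are at most $4|\C||\Theta|/\xi$ except with probability $\xi/2$. In that case $\eta G_\tau\le2\ln(4|\C||\Theta|/\xi)$ for every $\tau$. Since $s+2\Delta\le\eps$ and $\eta=\Theta(\eps)$, this proves \eqref{eq:tests}.
\end{proof}

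The upper bounds now follow by choosing the patterns.

\begin{proof}[Proof of the sample bound in Theorem~\ref{res:upper}]
Take $\eps=\alpha/2$ and $\Theta=\{-1,0,1\}^V$, so that $\log|\Theta|=O(1/\alpha)$. Fix $S\in\C$, and let $U$ be the union of its inaccurate categories. Let $\theta(v)$ be the sign of $\bias(S\cap\{x=v\},v)$ if that category is inaccurate, and $0$ otherwise. Then \eqref{eq:tests} gives
\[
\frac\alpha2\,\D(U)\le O\left(\frac{1/\alpha+\log(|\C|/\xi)}{\alpha n}\right).
\]
For the stated $n$, we get $\D(U)\le\alpha\gamma\le\alpha\D(S)$. Take $S'=S\setminus U$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{res:bins}]
Take $\eps=\alpha/2$, and let $\Theta$ consist of the indicators of the bins and their negatives. For the stated sample size, the right side of \eqref{eq:tests} is at most $\alpha^2\lambda\gamma/2$. So each $A=S\cap\{x\in I\}$ satisfies $|\sum_{i\in A}\D(i)(p_i-x_i)|\le\alpha\D(A)/2+\alpha^2\lambda\gamma/2$. This is at most $\alpha\D(A)$ when $\D(A)\ge\alpha\lambda\D(S)$.
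\end{proof}

\subsection{Runtime analysis of Algorithm 1}

It remains to prove the time bounds in Theorem~\ref{res:upper}. During training, $x_i$ is needed only for heavy individuals and for those in the training sample, $O(n)$ in all. For $\Theta=\{-1,0,1\}^V$, the weights factor as $w_{S,\theta}=\prod_vc_{S,v,\theta(v)}$, where $c_{S,v,0}=1$ and a sample $(i,o)$ changes only the factors with $v=x_i$. Thus
\[
w_v^\pm(i)=\sum_{S\ni i}c_{S,v,\pm1}\prod_{u\ne v}(1+c_{S,u,1}+c_{S,u,-1}),
\]
and training takes time $|\C|\cdot t\cdot\poly(n)$.

To predict without scanning $\C$, modify the light blocks as follows. Draw $L=(|V|J)^2$ tests independently in proportion to their weights, which the product form makes easy. Give each the weight $\Phi/L$, and use only these tests in Step~1. For each $i$, each of the $2|V|$ numbers $w_v^\pm(i)$ is then estimated with expected absolute error at most $\Phi/2\sqrt L$. In $F^i_v$, these numbers multiply factors of absolute value at most $1$, because $a=\eta$. Hence, under the true weights, $\E F^i_{x_i}(p_i)\le|V|\Phi/\sqrt L=\Phi/J$.

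Over the whole run, $\E\Phi$ now grows by a factor of at most $(1+1/J)^J\le e$. The rest of the proof is unchanged, so \eqref{eq:tests} still holds. The predictor stores the block endpoints, one value for each heavy block, and $L$ tests and one seed for each light block. It can be evaluated in time $t\cdot\poly(n)$.

\section{Lower bounds for multicalibration}\label{sec:lower}

\subsection{Hiding signs in a small region}

Throughout this section $\alpha\le10^{-3}$, $\gamma\le1/4$, and $N$ is large in terms of the other parameters. Let $N_\gamma=\lceil\gamma N\rceil$ and $q=2\alpha N_\gamma$.

Every instance has disjoint sets $A_0,A_1,R$ with $|A_0|=|A_1|=N_\gamma\ge|R|$. The region $R$ is divided into \emph{cells} of a common size $z$. Each cell has a known center $u\in[0.4,0.6]$ and a hidden sign $\sigma\in\{-1,1\}$, and its members have $p_i=u+2\alpha\sigma$. We set $p_i=1$ on $A_1$ and $p_i=0$ outside $A_1\cup R$.

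Every set in $\C$ has the form $A_0\cup U$ or $A_1\cup U$ with $U\subseteq R$. Its size is between $\gamma N$ and $2N_\gamma$, so at most $q$ of its members may be discarded.

\begin{lemma}\label{lem:info}
If the signs are independent and uniform, any guess of a fixed cell's sign from $n$ samples is wrong with probability at least $\frac14e^{-86\alpha^2nz/N}$. Consequently, if an algorithm guesses a sign for each member of $R$, and with probability at least $9/10$ makes at most $|R|/10$ mistakes, then $n\ge N/(400\alpha^2z)$.
\end{lemma}

\begin{proof}
Condition on the other signs. The Kullback--Leibler divergence between $\mathrm{Bernoulli}(y)$ and $\mathrm{Bernoulli}(y')$ is at most $(y-y')^2/(y'(1-y'))$. So the two possible sample distributions $P,P'$ satisfy $\mathrm{KL}(P\|P')\le86\alpha^2nz/N$. The Bretagnolle--Huber inequality \cite{BH} states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. This proves the first claim. In the second, the expected fraction of mistakes is at most $1/5$, so $86\alpha^2nz/N\ge\ln(5/4)$.
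\end{proof}

\subsection{Proof of Theorem~\ref{res:lower}}

We prove each of the three terms with its own instance. The largest term is at least a third of their sum.

\paragraph{The term $\log k$}
Take $\ell=\lfloor\log_2(k/2+1)\rfloor$ cells, each with center $1/2$ and size $z=\lceil20q/\ell\rceil$. Include $A_0\cup U$ and $A_1\cup U$ for every nonempty union $U$ of cells. This gives at most $k$ sets.

Given a multicalibrated $x$, guess $+1$ for $i$ exactly when $x_i\ge1/2$. Let $U$ be the union of the negative cells. On $A_0\cup U$ all probabilities are at most $1/2-2\alpha$, so every member with $x_i\ge1/2$ must be discarded. There are thus at most $q$ mistakes on negative cells. Using $A_1$, there are at most $q$ on positive cells. Since $|R|\ge20q$, Lemma~\ref{lem:info} gives $n=\Omega(\log k/\alpha^3\gamma)$.

\paragraph{The term $\log(1/\xi)$}
Use the same instance with $\ell=1$. The majority of the guesses is correct with probability at least $1-\xi$. Hence $\xi\ge\frac14e^{-86\alpha^2nz/N}$, and $n=\Omega(\log(1/\xi)/\alpha^3\gamma)$.

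\paragraph{The term $\min\{k,1/\alpha\}$}
The previous bound covers $k<4$. Otherwise let $\ell=\lfloor\min\{k/4,\,1/(1000\alpha)\}\rfloor$. Arrange $\ell^2$ cells of size $z=\lceil480q/\ell\rceil$ in an $\ell\times\ell$ grid. For large $N$ we have $480\ell q\le|R|\le N_\gamma$. The cells in column $c$ have center $u_c=1/2+8\alpha c$. The collection consists of the following sets, for $1\le c,j\le\ell$:
\[
A_0\cup(\text{columns}\le c),\quad A_1\cup(\text{columns}\ge c),\quad A_0\cup(\text{row }j),\quad A_1\cup(\text{row }j).
\]

Let $x$ be $\alpha$-multicalibrated. For $i\in R$, let $\col(i)$ be its column, and guess $+1$ exactly when $x_i\ge u_{\col(i)}$. Define consecutive windows $[u_c-4\alpha,u_c+4\alpha)$ for $1\le c\le\ell$. Let $\win(i)$ be the index of the window containing $x_i$, with value $0$ or $\ell+1$ if $x_i$ is below or above all windows. The \emph{displacement} of $i$ is $\delta_i=|\win(i)-\col(i)|$.

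First, the column sets bound the total displacement. If $\col(i)\le c<\win(i)$, then $x_i\ge u_c+4\alpha$. All probabilities in $A_0\cup(\text{columns}\le c)$ are at most $u_c+2\alpha$, so $i$ is discarded from that set. For each $c$ there are therefore at most $q$ such individuals. Symmetrically, at most $q$ individuals have $\win(i)<c\le\col(i)$. Summing over $c$,
\begin{equation}\label{eq:disp}
\sum_{i\in R}\delta_i\le2\ell q.
\end{equation}

Second, the row sets bound the mistakes in terms of the displacement. Fix row $j$. Let $I_j$ be the union of the intervals $[u_c,u_c+4\alpha)$ over the columns $c$ whose cell in this row is negative. Let $S'$ be the retained part of $A_0\cup(\text{row }j)$. Adding the accuracy conditions for the values in $I_j$ gives
\[
\sum_{i\in S':\,x_i\in I_j}(x_i-p_i-\alpha)\le0.
\]
There are three kinds of terms in this sum.
\begin{itemize}
\item A member of $A_0$ contributes a nonnegative amount.
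\item A member of the row with $\delta_i=0$ lies in a negative cell and contributes at least $\alpha$.
\item A member of the row with $\delta_i\ge1$ contributes at least $-8\alpha\delta_i-3\alpha\ge-11\alpha\delta_i$.
\end{itemize}
A wrongly guessed individual with $\delta_i=0$ in a negative cell of the row is either discarded or of the second kind. So there are at most $q+11\sum_{i\in\text{row }j}\delta_i$ of them. The set $A_1\cup(\text{row }j)$ and the intervals $[u_c-4\alpha,u_c)$ give the same bound for positive cells.

Now sum over the rows, and count every individual with $\delta_i\ge1$ as a mistake. By \eqref{eq:disp}, the number of mistakes is at most
\[
2\ell q+23\sum_{i\in R}\delta_i\le48\ell q\le|R|/10.
\]
Lemma~\ref{lem:info} gives $n=\Omega(\ell/\alpha^3\gamma)$, as required. \qed

\subsection{Proof of the lower bound in Theorem~\ref{res:bins}}

Let $\ell=\lfloor\log_2(k\lambda)\rfloor-1$. Since $k\lambda\ge\sqrt k\ge10$, we have $\ell=\Omega(\log k)$. Take $1/\lambda$ rows of $\ell$ cells, each with center $1/2$ and size $z=\lceil210\lambda q/\ell\rceil$. Then $210q\le|R|\le N_\gamma$. Include $A_0\cup U$ and $A_1\cup U$ whenever $U=R$ or $U$ is a nonempty union of cells from one row. This gives at most $2^{\ell+1}/\lambda\le k$ sets.

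Let $x$ be $(\alpha,\lambda)$-multicalibrated. If the members of a set in some bin have average error greater than $\alpha$ in absolute value, there are fewer than $\lambda q$ of them. Call a bin \emph{central} if it meets $[1/2-4\alpha,1/2+4\alpha]$. There are at most $10$ central bins, and they lie in $[1/4,3/4]$. By considering $A_0\cup R$ or $A_1\cup R$, every other bin holds fewer than $\lambda q$ members of $R$. Guess arbitrarily for these individuals, who number at most $q$.

For each cell and central bin $I$, consider the members of the cell with predictions in $I$. Guess $+1$ for all of them if their average prediction is at least $1/2$, and $-1$ otherwise. Fix a row and $I$, and let $U$ be the union of the row's negative cells that receive the guess $+1$ in $I$. The average of $x_i-p_i$ on $(A_0\cup U)\cap\{x\in I\}$ is at least $2\alpha$, so this set has fewer than $\lambda q$ members. Positive cells are symmetric. In total there are at most $q+20q\le|R|/10$ mistakes, and Lemma~\ref{lem:info} gives $n=\Omega(\log k/\alpha^3\lambda\gamma)$. \qed

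\section{Multicalibration with few sets}\label{sec:few}

We prove Theorem~\ref{res:few}. We first learn a predictor $f$ whose categories are nearly accurate. For each set, we then move a few individuals from its highest and lowest categories into each category between them. Whichever way a category is biased, retaining some of these individuals will correct it.

Let $k=|\C|$ and $\eps=\alpha/4$, with $m,\Delta,V$ as in Section~\ref{sec:learn}. Put
\[
H=\sum_{j=1}^m\frac1{j\Delta}=O\left(\frac{\log(2/\alpha)}\alpha\right),\qquad M=\frac{\alpha\gamma}9,\qquad \rho=\frac M{24kH}.
\]
Note that $H\ge m\ge4/\alpha$. We allow each of the three random stages below to fail with probability $\xi/3$.

\paragraph{The initial predictor}
Apply Theorem~\ref{thm:tests} to the sets $S\cap T$ with $S,T\in\C$, taking as patterns the indicators of intervals of $V$ and their negatives. That theorem needs no lower bound on densities. With $O(\log(k/\alpha\xi)/\alpha\rho)$ samples, which is the bound claimed in Theorem~\ref{res:few}, we obtain $f:\X\to V$ such that
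\begin{equation}\label{eq:init}
\Big|\sum_{i\in A}\D(i)(p_i-f_i)\Big|\le\eps\D(A)+\rho
\quad\text{for all }A=S\cap T\cap\{f\in I\},\ I\text{ an interval}.
\end{equation}
No further labels are used.

\paragraph{The tails}
From $O(\log(km/\xi)/M^2)$ unlabeled samples, compute estimates with $\D(Q)-M\le\widehat\D(Q)\le\D(Q)$ for all sets $Q$ of the form $S\cap\{f\ge u\}$ or $S\cap\{f\le u\}$. Let $u_S^+$ be the largest $u\in V$ with $\widehat\D(S\cap\{f\ge u\})\ge M$. It exists because $\gamma\ge2M$. Let $Q_S^+=S\cap\{f\ge u_S^+\}$, and define $u_S^-$ and $Q_S^-$ symmetrically. Then
\begin{equation}\label{eq:tails}
\D\big(S\cap\{f>u_S^+\text{ or }f<u_S^-\}\big)\le4M,\qquad M\le\widehat\D(Q_S^\pm)\le\D(Q_S^\pm)\le2\widehat\D(Q_S^\pm).
\end{equation}
Since $\eps+\rho/M\le\alpha/2$, inequality \eqref{eq:init} gives
\begin{equation}\label{eq:push}
\bias(Q_S^+,v)\ge\tfrac12(u_S^+-v)\,\D(Q_S^+)\qquad\text{for }v\le u_S^+-\alpha.
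\end{equation}
The symmetric bound holds for $Q_S^-$ and $v\ge u_S^-+\alpha$.

\paragraph{Moving individuals}
For $S\in\C$ and $v\in V$, create a \emph{ticket} $(S,+,v)$ if $v\le u_S^+-\alpha$, and a ticket $(S,-,v)$ if $v\ge u_S^-+\alpha$. Give ticket $(S,\pm,v)$ the probability
\[
\frac{6\rho}{|u_S^\pm-v|\;\widehat\D(Q_S^\pm)}.
\]
These probabilities sum to at most $2k\cdot6\rho H/M=1/2$. Divide $\X$ into $O(1/\zeta)$ intervals of mass at most $\zeta$, with $\zeta$ chosen below. Each interval independently draws one ticket, or none with the remaining probability. If it draws $(S,\pm,v)$, then its members in $Q_S^\pm$ are \emph{moved} and receive $x_i=v$. Everyone else receives $x_i=f_i$. This defines the output $x$.

Let $P^\pm_{S,v}\subseteq S$ be the set moved by ticket $(S,\pm,v)$. Let $A_{S,v}$ be the set of unmoved members of $\bar A_{S,v}=S\cap\{f=v\}$. By \eqref{eq:tails}, the expected moved mass is at most $2k\cdot12\rho H=M$. By \eqref{eq:push}, $\pm\E\bias(P^\pm_{S,v},v)\ge3\rho$.

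The intersection of $\bar A_{S,v}$ with a tail $Q_T^\pm$ is either empty or $S\cap T\cap\{f=v\}$, so \eqref{eq:init} applies to it. The expected bias of $A_{S,v}$ is the bias of $\bar A_{S,v}$ minus the biases of these intersections, weighted by the ticket probabilities. Also $\E\D(A_{S,v})\ge\D(\bar A_{S,v})/2$. Therefore
\[
|\E\bias(A_{S,v},v)|\le\tfrac32\big(\eps\D(\bar A_{S,v})+\rho\big)\le\tfrac34\alpha\,\E\D(A_{S,v})+\tfrac32\rho.
\]

Each of these $O(km)$ masses and biases is a sum of independent terms, one for each interval, bounded in absolute value by the interval's mass. By Hoeffding's inequality, each deviates from its mean by more than $\rho/4$ with probability at most $2e^{-\rho^2/32\zeta}$. Take $\zeta$ to be a small constant times $\rho^2/\log(km/\xi)$, and let $N_0=\max\{1/\zeta,\,|V|/\alpha M\}$. Then, except with probability $\xi/3$, the moved mass is at most $2M$ and
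\begin{equation}\label{eq:final}
\pm\bias(P^\pm_{S,v},v)\ge2\rho,\qquad|\bias(A_{S,v},v)|\le\tfrac34\alpha\,\D(A_{S,v})+2\rho
\end{equation}
for all tickets and all $S,v$, respectively.

\begin{lemma}
Under these events, $x$ is $\alpha$-multicalibrated on $\C$.
\end{lemma}

\begin{proof}
Fix $S$. We choose whom to retain at each value $v$. If $A=A_{S,v}$ is accurate at $v$, retain exactly $A$. Otherwise \eqref{eq:final} gives $\D(A)\le8\rho/\alpha$.

Suppose that $A$ is inaccurate, that $u_S^-+\alpha\le v\le u_S^+-\alpha$, and that $|A|\ge1/\alpha$. By symmetry, assume $\bias(A,v)<-\alpha\D(A)$. Add the members of $P^+_{S,v}$ to $A$ one at a time, stopping at the first set $A'$ with $\bias(A',v)\ge-\alpha\D(A')$. By \eqref{eq:final}, this happens no later than $A'=A\cup P^+_{S,v}$. Just before the last addition, the bias was less than $-\alpha\D(A)\le-1/N$. One individual changes it by at most $1/N$, so $\bias(A',v)\le0$. Thus $A'$ is accurate at $v$, and we retain it.

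At every remaining value, retain nobody. The discarded members of $S$ fall into four classes.
\begin{itemize}
\item Moved individuals have mass at most $2M$.
\item Unmoved individuals with $v>u_S^+$ or $v<u_S^-$ have mass at most $4M$, by \eqref{eq:tails}.
\item There are at most $4\alpha m$ values in $(u_S^+-\alpha,u_S^+]\cup[u_S^-,u_S^-+\alpha)$. The inaccurate sets $A_{S,v}$ at these values have total mass at most $32m\rho\le2M$.
\item The sets $A_{S,v}$ with fewer than $1/\alpha$ members have total mass at most $|V|/\alpha N\le M$.
\end{itemize}
The total is at most $9M=\alpha\gamma\le\alpha\D(S)$.
\end{proof}

This completes the proof of Theorem~\ref{res:few}.

\end{document}
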